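\documentclass[11pt,numbers,sort&compress]{elsarticle}
\journal{}

\usepackage{amsmath,amssymb,amsthm,dsfont,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\XX}{\mathcal{X}}

\begin{document}

\begin{frontmatter}
\title{A short proof of asymptotic normality for the Dirichlet kernel density estimator with missing data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Baraket, Daayeb, Khardani, Lyu and Ouimet gave a central limit theorem for an inverse probability weighted Dirichlet kernel density estimator whose propensity scores are fitted by Nadaraya--Watson regression. Their argument expands the weights in an infinite series and relies on bounds for all moments of the regression estimator. We give a self-contained proof in which one exact identity, one second moment and one Chernoff bound take the place of these tools. The fitted scores are compared with a kernel-smoothed propensity score, so that their smoothing error reduces to a single deterministic shift. This also shows how the boundary of the covariate support enters, a point left implicit in the original statement. The limit holds as stated under the kernel estimates that the original paper takes for granted, and for every support with $C^1$ boundary. An example shows that it can fail for an irregular support.
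\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:introduction}

A vector of proportions takes its values in a simplex \citep{Aitchison1986}, and a kernel estimator of its density has to cope with the faces of that set. The Dirichlet kernel density estimator (KDE) of Aitchison and Lauder~\citep{AitchisonLauder1985} does so by letting the shape of the kernel vary with the point of estimation. Its asymptotic theory is due to Chen~\citep{Chen1999} on the unit interval and to Ouimet and Tolosana-Delgado~\citep{OT2022} in general dimension.

When responses are missing at random (MAR) in the sense of Rubin~\citep{Rubin1976}, selection bias can be removed by dividing each observed term by its probability of being observed \citep{HT1952}. Inverse probability weighted (IPW) smoothers of this kind were studied by Dubnicka~\citep{Dubnicka2009} for classical kernels and by Gharbi et al.~\citep{Gharbi2025} for Bernstein polynomials. Baraket et al.~\citep{BDKLO} introduced the IPW Dirichlet KDE, with the probabilities fitted by Nadaraya--Watson regression on $p$ covariates. Their main result, Theorem~4.8, states that on the $d$-dimensional simplex with $p<d$, the estimator has the same normal limit as if the probabilities were known.

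The only proof we know of is the original one. It expands the reciprocal of each fitted probability in a power series, bounds the resulting averages in $L^2$, and sums the bounds. This requires estimates for the moments of every order of the Nadaraya--Watson estimator, uniform in the covariate and with constants that allow the summation. The estimates are taken from a multivariate extension of results of Geenens~\citep{Geenens2014}, which is not proved in \citep{BDKLO}.

The proof given here has no series and imports no result on kernel smoothing. Given the covariates and the missingness indicators, the Dirichlet kernel has bounded expectation, so it is enough to control the error of a single weight in $L^1$. We measure that error from the \emph{smoothed} propensity score. It is then exactly a ratio of two sums of independent terms, with a numerator that is centered apart from one term, and the Cauchy--Schwarz inequality bounds it. No smoothness in the covariates is used in this step.

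One point about the statement needs attention. In \citep{BDKLO}, the usual interior estimates for kernel smoothers are applied on the whole covariate support, although the covariate density jumps at its boundary. Granting those estimates, we recover Theorem~4.8 of \citep{BDKLO} as stated, and we also prove it without them for regular supports. For arbitrary supports the printed statement is false (Proposition~\ref{prop:examples}). Under a mild nondegeneracy condition, Theorem~\ref{thm:CLT} determines exactly when it holds.

Several ingredients are not new. The facts on the Dirichlet kernel in Lemma~\ref{lem:Dirichlet}, and their derivation from Stirling's formula and Dirichlet moments, come from \citep{Chen1999,OT2022}; we include a short proof. Lindeberg's condition is checked as in \citep{OT2022,BDKLO}. Centering a ratio estimator at the ratio of expectations, and integrating a bias over a thin boundary layer, are common devices. Lemma~\ref{lem:covering} is the covering argument of distribution-free kernel regression \citep{DevroyeWagner1980,SpiegelmanSacks1980}; see also \citep[Chapter~5]{GKKW2002}.

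Sections~\ref{sec:definitions} and~\ref{sec:assumptions} set out the estimators and the hypotheses. The results are stated in Section~\ref{sec:results} and discussed in Section~\ref{sec:outlook}. They are proved in Section~\ref{sec:proofs}, with the help of two lemmas established in Section~\ref{sec:lemmas}.

\section{Definitions and notation}\label{sec:definitions}

Let $\mathcal{S}_d=\{\bb{y}\in[0,1]^d: y_1+\dots+y_d\leq 1\}$, and put $y_{d+1}=1-y_1-\dots-y_d$ for $\bb{y}\in\mathcal{S}_d$. The Dirichlet kernel at $\bb{s}\in\mathcal{S}_d$ with bandwidth $b>0$ is the probability density
\[
\kappa_{\bb{s},b}(\bb{y})=\Gamma(1/b+d+1)\prod_{i=1}^{d+1}\frac{y_i^{s_i/b}}{\Gamma(s_i/b+1)},\quad \bb{y}\in\mathcal{S}_d.
\]

The triples $(\bb{X}_i,\bb{Y}_i,\delta_i)$, $1\leq i\leq n$, are independent copies of $(\bb{X},\bb{Y},\delta)\in\R^p\times\mathcal{S}_d\times\{0,1\}$, and $\bb{Y}_i$ is recorded only if $\delta_i=1$. The pair $(\bb{X},\bb{Y})$ has a joint density with marginals $g$ and $f$. We call $\XX=\{g>0\}$ the support of $\bb{X}$. The MAR condition reads $\PP(\delta=1\mid\bb{X},\bb{Y})=\pi(\bb{X})$, where $\pi$ is the propensity score. Given a kernel $K^*$ on $\R^p$ and $K_h^*=h^{-p}K^*(\cdot/h)$, the \emph{feasible estimator} of \citep{BDKLO} is
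\[
\hat{f}_{n,b}(\bb{s})=\frac1n\sum_{i:\,\delta_i=1}\frac{\kappa_{\bb{s},b}(\bb{Y}_i)}{\hat{\pi}_i},
\qquad
\hat{\pi}_i=\frac{\sum_{j=1}^n\delta_jK_h^*(\bb{X}_i-\bb{X}_j)}{\sum_{j=1}^nK_h^*(\bb{X}_i-\bb{X}_j)}.
\]
We compare it with the \emph{smoothed pseudo estimator}
\[
\bar{f}_{n,b}(\bb{s})=\frac1n\sum_{i:\,\delta_i=1}\frac{\kappa_{\bb{s},b}(\bb{Y}_i)}{\pi_h(\bb{X}_i)},
\qquad
\pi_h=\frac{K_h^*\star(\pi g)}{g_h},\qquad g_h=K_h^*\star g,
\]
where $\star$ is convolution and $\pi_h=1$ wherever $g_h=0$. Using $\pi_h$ in place of $\pi$ shifts the mean by
\[
\beta_n=\EE\left[q(\bb{X})\,\frac{\pi(\bb{X})-\pi_h(\bb{X})}{\pi_h(\bb{X})}\right],
\qquad q(\bb{x})=\EE[\kappa_{\bb{s},b}(\bb{Y})\mid\bb{X}=\bb{x}].
\]

From now on, $\bb{s}$ is a fixed interior point of $\mathcal{S}_d$ with $f(\bb{s})>0$. The limit law involves
\[
\phi(\bb{s})=\sum_{i=1}^d\{1-(d+1)s_i\}\,\partial_if(\bb{s})+\frac12\sum_{i,j=1}^ds_i(\ind_{\{i=j\}}-s_j)\,\partial_i\partial_jf(\bb{s}),
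\]
\[
\psi(\bb{s})=\Big\{(4\pi)^d\prod_{i=1}^{d+1}s_i\Big\}^{-1/2},\qquad
\zeta(\bb{s})=\EE\left[\frac{1-\pi(\bb{X})}{\pi(\bb{X})}\,\Big|\,\bb{Y}=\bb{s}\right],
\]
and $\sigma^2=\psi(\bb{s})f(\bb{s})(1+\zeta(\bb{s}))$. In $\psi$, the letter $\pi$ is the numerical constant. In $\zeta$, the conditional law is the one given by Bayes' formula, so that $\sigma^2=\psi(\bb{s})\,\EE[f_{\bb{Y}\mid\bb{X}}(\bb{s}\mid\bb{X})/\pi(\bb{X})]$.

We write $u\ll v$ if $u\leq Cv$ for all large $n$ (or small bandwidths), and $u\asymp v$ if $u\ll v\ll u$. The constant $C$ may depend on the model, on $K^*$, on $\bb{s}$ and on the constants in \eqref{eq:bandwidths} below, but never on a covariate value. Convergence in law is denoted by $\rightsquigarrow$ and the Euclidean norm by $\|\cdot\|$. A set $A\subseteq\R^p$ has Lebesgue measure $|A|$ and closed $t$-neighborhood $A^t$.

\section{Assumptions}\label{sec:assumptions}

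Throughout, the bandwidths satisfy
\begin{equation}\label{eq:bandwidths}
b\sim c\,n^{-2/(d+4)},\qquad h\sim c'\,n^{-1/(p+4)},\qquad c,c'\in(0,\infty).
\end{equation}
Besides \eqref{eq:bandwidths} and $p<d$, Theorem~4.8 of \citep{BDKLO} has the following hypotheses. We keep the original labels and omit (A1) and (B1), which follow from \eqref{eq:bandwidths}.
\begin{itemize}\setlength\itemsep{0em}
\item[(A3)] $f$ is of class $C^2$ on $\mathcal{S}_d$.
\item[(A4)] $\XX$ is bounded, and $g\geq g_{\min}>0$ on $\XX$.
\item[(A5)] $\pi\geq\pi_{\min}>0$ on $\XX$.
\item[(A6)] The densities $f_{\bb{Y}\mid\bb{X}}(\cdot\mid\bb{x})$ are bounded and Lipschitz, uniformly in $\bb{x}\in\XX$.
\item[(B2)] On $\XX$, the functions $\pi$ and $g$ are $C^2$, and are bounded along with their derivatives up to order two.
\item[(B3)] $K^*$ is a bounded, even probability density with a finite, diagonal covariance matrix.
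\end{itemize}
Two immediate consequences are used repeatedly:
\begin{equation}\label{eq:bounded}
\pi_{\min}\leq\pi_h\leq1,\qquad 0\leq q\ll1.
\end{equation}

Assumption (B2) can only be meant within $\XX$, since (A4) prevents $g$ from being continuous on $\R^p$. The proofs of Propositions~4.5 and~4.6 in \citep{BDKLO} nevertheless take two interior estimates to be valid on all of $\XX$: the Nadaraya--Watson denominator is bounded below, and the bias has order $h^2$. In our notation, these amount to
\begin{equation}\label{eq:implicit}
\inf_{\XX}g_h\gg1,\qquad \sup_{\XX}|\pi_h-\pi|\ll h^2.
\end{equation}
Neither follows from the listed assumptions. We do not assume the second, and we weaken the first to the following nondegeneracy condition.
\begin{itemize}
\item[(D)] Either (a) $K^*$ is bounded away from zero near the origin, or (b) $\inf_{\XX}g_h\gg1$.
\end{itemize}
Case (a) puts no restriction on $\XX$. It covers every kernel that is continuous and positive at the origin, including the Gaussian kernel used in \citep{BDKLO}.

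\section{Main results}\label{sec:results}

\subsection{Results for the smoothed pseudo estimator}

\begin{proposition}[Asymptotic normality]\label{prop:pseudo}
Under (A3), (A5), (A6) and (B3),
\[
n^{1/2}b^{d/4}\big\{\bar{f}_{n,b}(\bb{s})-f(\bb{s})-b\phi(\bb{s})-\beta_n\big\}\rightsquigarrow\mathcal{N}(0,\sigma^2).
\]
\end{proposition}

With $\pi$ in place of $\pi_h$, the shift $\beta_n$ vanishes and the same proof gives the limit for known propensity scores \citep[Theorem~4.4]{BDKLO}.

\subsection{Results for the feasible estimator}

\begin{proposition}[Effect of fitting the weights]\label{prop:weights}
Under (A4)--(A6), (B3) and (D), the estimator $\hat{f}_{n,b}(\bb{s})$ is well defined with probability tending to one, and
\[
\hat{f}_{n,b}(\bb{s})-\bar{f}_{n,b}(\bb{s})=\OO_{\PP}\big((nh^p)^{-1/2}\big).
\]
\end{proposition}

\begin{theorem}[Asymptotic normality]\label{thm:CLT}
Let $p<d$. Under (A3)--(A6), (B3) and (D),
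\begin{equation}\label{eq:CLT.shift}
n^{1/2}b^{d/4}\big\{\hat{f}_{n,b}(\bb{s})-f(\bb{s})-b\phi(\bb{s})-\beta_n\big\}\rightsquigarrow\mathcal{N}(0,\sigma^2).
\end{equation}
Consequently,
\begin{equation}\label{eq:CLT}
n^{1/2}b^{d/4}\,\frac{\hat{f}_{n,b}(\bb{s})-f(\bb{s})-b\phi(\bb{s})}{\sqrt{\psi(\bb{s})f(\bb{s})(1+\zeta(\bb{s}))}}\rightsquigarrow\mathcal{N}(0,1)
\end{equation}
if and only if $\beta_n=\oo(b)$. This is the case whenever
\begin{equation}\label{eq:L1.bias}
\EE|\pi_h(\bb{X})-\pi(\bb{X})|\ll h^2.
\end{equation}
\end{theorem}

\begin{remark}
The limit \eqref{eq:CLT} is the conclusion of \citep[Theorem~4.8]{BDKLO}. The two estimates in \eqref{eq:implicit} imply (D) and \eqref{eq:L1.bias}, respectively. Hence Theorem~\ref{thm:CLT} contains that theorem in the setting in which \citep{BDKLO} works. The next two results deal with the boundary of $\XX$ and have no counterpart there.
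\end{remark}

We call $\XX$ a Lipschitz (or $C^1$) domain if, up to boundary points, it is a bounded open set with Lipschitz (or $C^1$) boundary. Convex bodies are Lipschitz domains.

\begin{corollary}[Regular supports]\label{cor:regular}
Let $p<d$, and assume (A3)--(A6), (B2) and (B3). If $\XX$ is a $C^1$ domain, then \eqref{eq:CLT} holds. It also holds if $\XX$ is a Lipschitz domain and (D) is satisfied.
\end{corollary}

Finally, neither (D) nor $\beta_n$ can simply be deleted from Theorem~\ref{thm:CLT}.

\begin{proposition}[Counterexamples]\label{prop:examples}
Each of the following occurs in some model with $p<d$ that satisfies (A3)--(A6), (B2) and (B3).
\begin{itemize}\setlength\itemsep{0em}
\item[(i)] The estimator $\hat{f}_{n,b}(\bb{s})$ is undefined with probability tending to one.
\item[(ii)] Condition (D) holds, $g$ is constant on $\XX$ and $\pi$ is affine, but \eqref{eq:CLT} fails.
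\end{itemize}
\end{proposition}

\section{Summary and outlook}\label{sec:outlook}

Fitting the propensity scores adds to the IPW Dirichlet KDE a random error of order at most $(nh^p)^{-1/2}$ and a deterministic shift $\beta_n$. Smoothness in the covariates matters only for the shift, which is $\OO(h^2)$ on regular supports. Both terms are negligible when $p<d$. Our subject has been the limit law, and we have not revisited the moment expansions of the feasible estimator in \citep{BDKLO}.

Proposition~\ref{prop:weights} uses only the fact that $\kappa_{\bb{s},b}$ is a probability density, so it applies unchanged to other nonnegative kernels for the response. It ignores cancellation between different weights. Taking that cancellation into account might extend \eqref{eq:CLT.shift} to some cases with $p\geq d$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:pseudo}}

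The variable $\bar{f}_{n,b}(\bb{s})$ is the average of $n$ independent copies of $Z=\delta\,\kappa_{\bb{s},b}(\bb{Y})/\pi_h(\bb{X})$. By the MAR condition and Lemma~\ref{lem:Dirichlet}(iii),
\[
\EE[Z]=\EE[q(\bb{X})]+\beta_n=f(\bb{s})+b\phi(\bb{s})+\beta_n+\oo(b).
\]
Since $K_h^*$ is an approximate identity, $g_h\to g$ and $K_h^*\star(\pi g)\to\pi g$ in $L^1(\R^p)$. Hence $\pi_h(\bb{X})\to\pi(\bb{X})$ in probability. By Lemma~\ref{lem:Dirichlet}(i)--(ii), \eqref{eq:bounded} and bounded convergence,
\[
b^{d/2}\,\EE[Z^2]=\EE\left[\frac{\pi(\bb{X})}{\pi_h(\bb{X})^2}\;b^{d/2}\!\int_{\mathcal{S}_d}\kappa_{\bb{s},b}(\bb{y})^2f_{\bb{Y}\mid\bb{X}}(\bb{y}\mid\bb{X})\,\rd\bb{y}\right]\to\sigma^2.
\]
As $\EE[Z]$ is bounded, $b^{d/2}\,\Var(Z)\to\sigma^2$ as well. Lemma~\ref{lem:Dirichlet}(i) gives the deterministic bound $n^{-1/2}b^{d/4}|Z-\EE[Z]|\ll(nb^{d/2})^{-1/2}\to0$, so Lindeberg's theorem applies. The term $\oo(b)$ is negligible because $n^{1/2}b^{d/4}\asymp1/b$. \qed

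\subsection{Proof of Proposition~\ref{prop:weights}}

Put
\[
k_{ij}=\frac{K^*((\bb{X}_i-\bb{X}_j)/h)}{\sup K^*}\in[0,1],\qquad
D_i=\sum_{j=1}^n\delta_jk_{ij},\qquad
N_i=\sum_{j=1}^n\{\pi_h(\bb{X}_i)-\delta_j\}k_{ij}.
\]
Then $1/\hat{\pi}_i=\sum_jk_{ij}/D_i$. Provided the denominators are positive, this gives the identity
\begin{equation}\label{eq:identity}
\hat{f}_{n,b}(\bb{s})-\bar{f}_{n,b}(\bb{s})=\frac1n\sum_{i:\,\delta_i=1}\frac{\kappa_{\bb{s},b}(\bb{Y}_i)}{\pi_h(\bb{X}_i)}\,\frac{N_i}{D_i}.
\end{equation}

Fix $\bb{x}\in\XX$ with $g_h(\bb{x})>0$; by Lemma~\ref{lem:covering}, this excludes only a null set. Let $\EE_{\bb{x}}$ and $\PP_{\bb{x}}$ refer to conditioning on $\bb{X}_1=\bb{x}$ and $\delta_1=1$. The definition of $\pi_h$ says that $\EE_{\bb{x}}[\delta_jk_{1j}]=\pi_h(\bb{x})\EE_{\bb{x}}[k_{1j}]$ for $j\geq2$. Therefore
\[
\mu:=\EE_{\bb{x}}[D_1]\geq\pi_{\min}\sum_{j=1}^n\EE_{\bb{x}}[k_{1j}]\gg nh^pg_h(\bb{x}).
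\]
For the same reason, the terms of $N_1$ with $j\geq2$ are centered. They are independent and the first term is constant, so
\begin{equation}\label{eq:numerator}
\EE_{\bb{x}}[N_1^2]\leq\sum_{j=1}^n\EE_{\bb{x}}[k_{1j}^2]\leq\mu/\pi_{\min}.
\end{equation}
The terms of $D_1$ are independent and lie in $[0,1]$, where $e^{-t}\leq1-t/2$. This yields the Chernoff bound
\begin{equation}\label{eq:denominator}
\PP_{\bb{x}}(D_1\leq\mu/4)\leq e^{\mu/4}\,\EE_{\bb{x}}[e^{-D_1}]\leq e^{-\mu/4}.
\end{equation}

For some constant $\eta>0$, the event $\Omega_n=\{D_i\geq\eta\text{ for all $i$ with }\delta_i=1\}$ has probability tending to one. In case (a) of (D), take $\eta=K^*(\bb{0})/\sup K^*$ and note that $D_i\geq\delta_ik_{ii}$. In case (b), take $\eta=1$ and use \eqref{eq:denominator} with a union bound over $i$, since $\mu\gg n^{4/(p+4)}$ uniformly in $\bb{x}$. By Cauchy--Schwarz, \eqref{eq:numerator} and \eqref{eq:denominator},
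\[
\EE_{\bb{x}}\left[\frac{|N_1|}{\max(D_1,\eta)}\right]\ll\mu^{1/2}\big(16\mu^{-2}+\eta^{-2}e^{-\mu/4}\big)^{1/2}\ll\mu^{-1/2}.
\]

The quantities $N_i$, $D_i$ and $\Omega_n$ depend only on $(\bb{X}_j,\delta_j)_{j\leq n}$. Given these variables, $\kappa_{\bb{s},b}(\bb{Y}_i)$ has mean $q(\bb{X}_i)$ by the MAR condition. Thus \eqref{eq:identity} and \eqref{eq:bounded} give
\[
\EE\big[|\hat{f}_{n,b}(\bb{s})-\bar{f}_{n,b}(\bb{s})|\,\ind_{\Omega_n}\big]
\ll\EE\left[\frac{\delta_1|N_1|}{\max(D_1,\eta)}\right]
\ll(nh^p)^{-1/2}\,\EE\big[g_h(\bb{X})^{-1/2}\big].
\]
The last expectation is bounded by Lemma~\ref{lem:covering} and Jensen's inequality. Markov's inequality now gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:CLT}}

We have $n^{1/2}b^{d/4}\asymp1/b$ and, since $p<d$,
\[
(nh^p)^{-1/2}\asymp h^2\asymp n^{-2/(p+4)}=\oo(b).
\]
So \eqref{eq:CLT.shift} follows from Propositions~\ref{prop:pseudo} and~\ref{prop:weights} by Slutsky's lemma. A deterministic shift preserves a limit law if and only if it tends to zero, so \eqref{eq:CLT} is equivalent to $\beta_n=\oo(b)$. Finally, $|\beta_n|\ll\EE|\pi_h(\bb{X})-\pi(\bb{X})|$ by \eqref{eq:bounded}. \qed

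\subsection{Proof of Corollary~\ref{cor:regular}}

The boundary of $\XX$ is a null set, so we may take $\XX$ open. Suppose first that $\XX$ is a Lipschitz domain and that (D) holds. We use two standard properties of such domains: $|(\partial\XX)^t|\ll t$ for $t\leq1$, and a bounded function with bounded gradient, such as $\pi$, is Lipschitz on $\XX$.

For $\bb{x}\in\XX$, let $G_{\bb{x}}(\bb{v})=\{\pi(\bb{x}+\bb{v})-\pi(\bb{x})\}g(\bb{x}+\bb{v})$, which is zero if $\bb{x}+\bb{v}\notin\XX$. The remainder $R_{\bb{x}}(\bb{v})=G_{\bb{x}}(\bb{v})-\bb{v}^{\top}\nabla G_{\bb{x}}(\bb{0})$ satisfies
\[
|R_{\bb{x}}(\bb{v})|\ll\|\bb{v}\|^2+\|\bb{v}\|\,\ind_{\{\mathrm{dist}(\bb{x},\partial\XX)\leq\|\bb{v}\|\}},\qquad\bb{v}\in\R^p.
\]
This follows from Taylor's formula and (B2) when the indicator vanishes, and from the Lipschitz property of $\pi$ and the boundedness of $g$ otherwise. Since $K^*$ has mean zero,
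\[
\pi_h(\bb{x})-\pi(\bb{x})=\frac{1}{g_h(\bb{x})}\int_{\R^p}K^*(\bb{u})R_{\bb{x}}(-h\bb{u})\,\rd\bb{u}
\]
wherever $g_h(\bb{x})>0$. Lemma~\ref{lem:covering} gives $\EE[\ind_{\{\bb{X}\in(\partial\XX)^t\}}/g_h(\bb{X})]\ll t+h$ for all $t\geq0$; its second assertion covers the case $t+h>1$. Hence
\[
\EE|\pi_h(\bb{X})-\pi(\bb{X})|\ll\int_{\R^p}K^*(\bb{u})\big\{h^2\|\bb{u}\|^2+h\|\bb{u}\|(h\|\bb{u}\|+h)\big\}\,\rd\bb{u}\ll h^2,
\]
and Theorem~\ref{thm:CLT} applies.

It remains to check that a $C^1$ domain satisfies case (b) of (D). Write $\XX=\{F>0\}$, where $F$ is $C^1$ and $\nabla F\neq\bb{0}$ on $\{F=0\}$. Let $h_m\to0$, and let $\bb{x}_m\in\XX$ converge to $\bb{x}$. Then $\bb{x}_m-h_m\bb{u}\in\XX$ for large $m$: this holds for every $\bb{u}$ if $F(\bb{x})>0$, and, by the mean value theorem, for every $\bb{u}$ with $\bb{u}^{\top}\nabla F(\bb{x})<0$ if $F(\bb{x})=0$. As $K^*$ is even, Fatou's lemma gives $\liminf_mg_{h_m}(\bb{x}_m)\geq g_{\min}/2$. Case (b) follows because $\XX$ has compact closure. \qed

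\subsection{Proof of Proposition~\ref{prop:examples}}

(i) Let $\bb{X}$ be uniform on $\{|x_1|+|x_2|\leq1\}\subseteq\R^2$, let $\bb{Y}$ be uniform on $\mathcal{S}_3$ and independent of $\bb{X}$, and let $\pi\equiv1/2$. Take $K^*$ uniform on the two discs of radius $1/4$ centered at $(\pm1,0)$. Suppose that $\bb{X}_i$ is within $h/4$ of $(0,1)$. Any $\bb{x}$ with $K_h^*(\bb{X}_i-\bb{x})>0$ is then within $h/2$ of one of the points $(\pm h,1)$, which are at distance at least $h/\sqrt2$ from $\XX$. Hence $\hat{\pi}_i=0/0$. Since $nh^2\to\infty$, such an index with $\delta_i=1$ exists with probability tending to one.

\smallskip
(ii) Take $p=1$, $d=2$, $b=n^{-1/3}$, $h=n^{-1/5}$, $K^*=\frac12\ind_{[-1,1]}$ and $M=1000$. Starting at the origin and moving right, place $M^k$ intervals of length $M^{-2k}$ for each level $k=1,2,\ldots$ in turn, each followed by a gap of its own length. Let $\XX\subseteq[0,1]$ be the closure of their union, and let $X$ be uniform on $\XX$, so that $g=M-1$ there. Let $\tau$ equal $-1$ on the left half of each interval and $1$ elsewhere. Set
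\[
\pi(x)=(1+x)/2,\qquad f_{\bb{Y}\mid X}(\bb{y}\mid x)=2+\tau(x)(y_1-y_2),\qquad\bb{s}=(1/2,1/4).
\]
Then $f\equiv2$ and all the stated assumptions hold. Moreover, $q=2+a\tau$ with $a=1/(4+12b)$.

Take $n=M^{10k}$, so that $h=M^{-2k}$ and $a\geq1/5$. We have $\beta_n=(M-1)\int_{\XX}w$, where $w=q(\pi-\pi_h)/\pi_h$ satisfies $|w|\leq3h$. On an interval of level $k$ with midpoint $m$, we have $\pi_h\equiv\pi(m)$, so the integral of $w$ over it is $ah^2/\{8\pi(m)\}\geq h^2/40$. There are $h^{-1/2}$ such intervals. On the longer intervals, $w$ vanishes except within $h$ of the endpoints. These end pieces and the shorter intervals have total length at most
\[
2h\sum_{j<k}M^j+\sum_{j>k}M^{-j}\leq\frac{3h^{1/2}}{M-1}.
\]
Therefore $\beta_n\geq\{(M-1)/40-9\}h^{3/2}\geq n^{-3/10}$. Along this subsequence $\beta_n/b\to\infty$, so \eqref{eq:CLT} fails by Theorem~\ref{thm:CLT}. \qed

\section{Technical lemmas}\label{sec:lemmas}

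We begin with the known properties of the Dirichlet kernel \citep{Chen1999,OT2022} used in Proposition~\ref{prop:pseudo}.

\begin{lemma}\label{lem:Dirichlet}
As $b\to0$:
\begin{itemize}\setlength\itemsep{0em}
\item[(i)] $\max\kappa_{\bb{s},b}=\kappa_{\bb{s},b}(\bb{s})\sim(2/b)^{d/2}\psi(\bb{s})$;
\item[(ii)] $b^{d/2}\int_{\mathcal{S}_d}\kappa_{\bb{s},b}^2\,u\to\psi(\bb{s})u(\bb{s})$ for every continuous function $u$ on $\mathcal{S}_d$;
\item[(iii)] $\int_{\mathcal{S}_d}\kappa_{\bb{s},b}\,f=f(\bb{s})+b\phi(\bb{s})+\oo(b)$ under (A3).
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:Dirichlet}]
We have
\[
\kappa_{\bb{s},b}(\bb{y})=\kappa_{\bb{s},b}(\bb{s})\,\rho(\bb{y})^{1/b},\qquad\rho(\bb{y})=\prod_{i=1}^{d+1}(y_i/s_i)^{s_i}.
\]
By the weighted arithmetic--geometric mean inequality, $\rho\leq1$, with equality only at $\bb{s}$. Stirling's formula for $\kappa_{\bb{s},b}(\bb{s})$ now gives (i). It follows that the mass of $\kappa_{\bb{s},b}$ outside any fixed neighborhood of $\bb{s}$ is exponentially small in $1/b$. The same display shows that $\kappa_{\bb{s},b}^2$ is $\kappa_{\bb{s},b/2}$ times the constant $\kappa_{\bb{s},b}(\bb{s})^2/\kappa_{\bb{s},b/2}(\bb{s})\sim b^{-d/2}\psi(\bb{s})$. This proves (ii).

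A vector $\bb{\xi}$ with density $\kappa_{\bb{s},b}$ has means $m_i=(s_i+b)/\{1+(d+1)b\}$ and covariances $m_i(\ind_{\{i=j\}}-m_j)/(1/b+d+2)$. Up to errors $\OO(b^2)$, therefore,
\[
\EE[\xi_i-s_i]=b\{1-(d+1)s_i\},\qquad\EE[(\xi_i-s_i)(\xi_j-s_j)]=bs_i(\ind_{\{i=j\}}-s_j).
\]
Insert these into the second-order Taylor expansion of $f(\bb{\xi})$ at $\bb{s}$. For each $\varepsilon>0$, the remainder is at most $\varepsilon\|\bb{\xi}-\bb{s}\|^2$ in absolute value on a neighborhood of $\bb{s}$, and it is bounded elsewhere. Its mean is thus $\oo(b)$, which proves (iii).
\end{proof}

The remaining lemma shows that $g_h(\bb{X})$ is rarely small.

\begin{lemma}\label{lem:covering}
Under (A4), (B3) and (D), we have $\EE[1/g_h(\bb{X})]\ll1$. More precisely, if $g$ is bounded, then uniformly over Borel sets $A\subseteq\R^p$,
\[
\EE\big[\ind_{\{\bb{X}\in A\}}/g_h(\bb{X})\big]\ll|A^h|\qquad\text{and}\qquad\EE\big[\ind_{\{\bb{X}\in A\}}/g_h(\bb{X})\big]\ll1.
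\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:covering}]
In case (b) of (D), all the claims are immediate. In case (a), choose $r\in(0,1]$ such that $K^*(\bb{u})\geq r$ for $\|\bb{u}\|\leq r$, and partition $\R^p$ into cubes of diameter $rh$. On each cube $Q$, we have $g_h\geq rh^{-p}\,\PP(\bb{X}\in Q)$, so
\[
\EE\big[\ind_{\{\bb{X}\in Q\}}/g_h(\bb{X})\big]\leq h^p/r\ll|Q|.
\]
Summing over the cubes that meet $A$, all of which lie in $A^h$, gives the bound by $|A^h|$. The other claims follow on taking $A=\XX$, which is bounded.
\end{proof}

\appendix

\section{List of acronyms}

\begin{tabular}{ll}
IPW & inverse probability weighted\\
KDE & kernel density estimator\\
MAR & missing at random
\end{tabular}

\end{document}
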